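# A Note on the Product Bound for Robust Network Design with Several Uncertainty Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract** Álvarez-Miranda, Ljubić and Toth showed that a binary problem with $K$ disjoint uncertainty budgets reduces to a number of nominal problems given by a product of $K$ factors. We determine how far this decomposition can be compressed for the directed Steiner tree problem with $m$ arcs, $\tau$ terminals and uncertain costs. For fixed $K$, $\tau$ and levels of conservatism, we find the worst-case size of a smallest exact linear programming formulation, up to polylogarithmic factors. It is $m^{K+1}$ if $K\le\tau$, $m^{K+1/2}$ if $K=\tau+1$, and $m^K$ if $K\ge\tau+2$. The lower bounds are unconditional, and the upper bounds come with combinatorial algorithms. For shortest paths with two fixed budgets the size is $\Theta(m^{5/2})$, whereas the decomposition gives $O(m^3)$.

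## 1. Introduction and Motivation

In the model of [Bertsimas and Sim(2003)], each of $n$ cost coefficients lies in an interval, and at most $\Gamma$ of them leave their nominal values. The robust counterpart of a binary problem then reduces to $n+1$ nominal problems. [Álvarez-Miranda et al.(2013)] lowered this number to $n-\Gamma+2$. With network design in mind, they also allowed $K$ disjoint blocks of variables, of sizes $n_k$, each with its own level of conservatism $\Gamma_k$. For uncertain costs, their Theorem 1 uses

$$\prod_{k=1}^K (n_k-\Gamma_k+2) \tag{1}$$

nominal problems. The argument of [Lee and Kwon(2014)] roughly halves each factor.

These nominal problems are very similar to each other, so one may hope to solve them together at a much lower cost. We measure this cost by the size of a linear program that returns the robust optimum for every nominal cost vector. If the nominal problem has $m$ variables and a formulation of size $O(m)$, then (1) and the disjunctive construction of [Balas(1998)] give size $O(m^{K+1})$. Strong formulations for one budget are due to [Atamtürk(2006)].

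The closest lower bounds that we know concern other questions. [Goerigk and Lendl(2021)] prove conditional hardness results for an unbounded number of local budgets, each of which limits a total cost increase. [Tan and Gao(2026)] bound from below the length of universal lists of dual parameters for min-max-min problems. [Conforti et al.(2020)] study the number of additional variables needed to describe a union of polytopes. None of these results determines the size of a robust formulation for fixed $K$.

**Our Contribution** We settle the exponent for the directed Steiner tree problem with a fixed number $\tau$ of terminals besides the root. The case $\tau=1$ is the shortest path problem. For fixed $K$ and fixed levels of conservatism, Theorem 1 gives the following bounds on the worst-case size of a smallest formulation.

| Case | Lower bound | Upper bound |
|---|---|---|
| $2K\le\tau+1$ | $\Omega(m^{K+1})$ | $O(m^{K+1})$ |
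| $K\le\tau$ | $\Omega((m/\log m)^{K+1})$ | $O(m^{K+1})$ |
| $K=\tau+1$ | $\Omega(m^{K+1/2})$ | $O(m^{K+1/2})$ |
| $K=\tau+2$ | $\Omega(m^{K})$ | $O(m^{K}\log m)$ |
| $K\ge\tau+3$ | $\Omega(m^{K})$ | $O(m^{K})$ |

As long as the budgets do not outnumber the terminals, no linear program is substantially smaller, in the worst case, than the nominal problems written side by side. This remains true for all levels with $\sum_k\Gamma_k\le m/2$. With one more budget and fixed levels, a factor $\sqrt m$ can be saved, and no more. With two more, the cost per nominal problem falls from $m$ to at most $\log m$.

The upper bounds come from a dynamic program that shares work between neighbouring nominal problems (Lemmas 1 and 2). For the lower bounds, we pass to a covering problem (Lemma 3), give a criterion under which coverings are large (Lemma 4), and show how budgets make a network satisfy it (Lemma 5). To our knowledge, all the lower bounds and the last three upper bounds in the table are new.

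## 2. Main Results

Consider a digraph with arc set $A$, $|A|=m$, a root $\rho$, and terminals $t_1,\dots,t_\tau$ reachable from $\rho$. Parallel arcs are allowed, and isolated vertices are discarded. Let $X\subseteq\{0,1\}^A$ consist of the inclusion-minimal arc sets that contain a path from $\rho$ to every terminal.

The arcs are partitioned into blocks $I^1,\dots,I^K$, with $n_k=|I^k|$ and levels $\Gamma_k\in\{1,\dots,n_k\}$. The cost of arc $a$ lies in $[c_a,c_a+d_a]$, where $\mathbf c,\mathbf d\ge0$. Let $\beta_k(\mathbf x)$ be the sum of the $\Gamma_k$ largest numbers $d_ax_a$, $a\in I^k$, and put $\beta=\sum_k\beta_k$. The robust problem is

$$ROPT(\mathbf c)=\min\{\mathbf c\cdot\mathbf x+\beta(\mathbf x)\mid \mathbf x\in X\}. \tag{RP}$$

An *instance* consists of all these data except $\mathbf c$. A *formulation* of an instance is a polyhedron $Z$, with affine maps $\pi$ and $\pi_0$, such that

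$$ROPT(\mathbf c)=\min\{\mathbf c\cdot\pi(\mathbf z)+\pi_0(\mathbf z)\mid \mathbf z\in Z\}\qquad\text{for all }\mathbf c\ge0. \tag{2}$$

Its *size* is the number of inequalities describing $Z$. Variables and equations are not counted. The formulation may depend in any way on the digraph, the blocks, the deviations and the levels. In particular, every extended formulation of $\operatorname{conv}\{(\mathbf x,t)\mid\mathbf x\in X,\ t\ge\beta(\mathbf x)\}$ qualifies.

We write $\gamma=\prod_k\Gamma_k$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $K$ and $\tau$ from here on.

We start with the upper bounds. A *rule system* has finitely many states, one of which is the goal, and finitely many rules. A rule derives a state from at most two states, called its premises. Its cost is an affine function of $\mathbf c$ that is non-negative for $\mathbf c\ge0$. A *derivation* is a finite tree of rule applications whose leaves are rules without premises. Its cost is the sum of the costs of these applications. The next lemma is standard; see [Martin et al.(1990)] and [Knuth(1977)].

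**Lemma 1** *Suppose that a system has $R$ rules and that, for every $\mathbf c\ge0$, a cheapest derivation of its goal costs $ROPT(\mathbf c)$. Then the instance has a formulation of size at most $R$. Moreover, $ROPT(\mathbf c)$ can be computed from the rule costs in $O(R\log R)$ operations.*

*Proof.* Delete the states that have no derivation, together with the rules that mention them. Introduce a variable $y_s$ for each remaining state $s$. For each rule deriving $s$, impose

$$y_s\le\text{cost of the rule}+\sum_{\text{premises }s'}y_{s'}.$$

The costs of cheapest derivations satisfy these inequalities. By induction on derivations, they also bound every solution $\mathbf y$ from above. Hence the maximum of $y_{\rm goal}$ is $ROPT(\mathbf c)$.

The dual program has one non-negative variable per rule, its other constraints are equations, and $\mathbf c$ occurs only in its objective. It is therefore of the form (2). The running time is that of the generalization of Dijkstra's algorithm in [Knuth(1977)]. ∎

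The following construction combines the recursion of [Dreyfus and Wagner(1971)] with a recursive subdivision of the set of nominal problems. Shrinking a graph to the part that still changes within a batch is an idea from offline dynamic algorithms [Eppstein(1994)].

**Lemma 2** *Every instance has a rule system as in Lemma 1 with $O(m^{K+1})$ rules. It also has one with*

$$O\Big(\gamma^2m^K\sum_{\ell\in\{1,2,4,\dots,\ell_0\}}\ell^{\,\tau+2-K}\Big) \tag{3}$$

*rules, where $\ell_0$ is the least power of two with $\ell_0\ge\sqrt m$.*

*Proof.* We prove (3) first. Order block $k$ so that its deviations are $d^k_1\ge\dots\ge d^k_{n_k}$, and set $d^k_i=0$ for $i>n_k$. Let $\mu$ be the least power of two greater than $m$. Given $\mathbf r\in\{1,\dots,\mu\}^K$, call the $i$-th arc of block $k$ *charged* if $i<r_k$. An arc $a$ has length $c_a+d_a$ if it is charged, and $c_a$ otherwise.

Let $v$ be a vertex and $\mathbf z=(z_1,\dots,z_h)$ a tuple of vertices, with $1\le h\le\tau$. A *connection* from $v$ to $\mathbf z$ is an out-tree together with a homomorphism into the digraph. The tree carries marks $1,\dots,h$ on its nodes, and every childless node has at least one mark. The root is mapped to $v$, and the node with mark $i$ is mapped to $z_i$.

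The length of a connection is the sum of its arc lengths. Its *count* $\mathbf j$ records the number of its charged arcs in each block. Both are taken with multiplicity. We consider only counts in $J=\prod_k\{0,\dots,\Gamma_k-1\}$.

We claim that $ROPT(\mathbf c)$ is the minimum of

$$\text{length}+\sum_k(\Gamma_k-j_k)\,d^k_{r_k} \tag{4}$$

over all $\mathbf r$ and all connections from $\rho$ to $(t_1,\dots,t_\tau)$ with count $\mathbf j\in J$. Put $\theta_k=d^k_{r_k}$. If the connection uses arc $a$ exactly $f_a$ times, then (4) equals

$$\sum_{a}c_af_a+\sum_k\Big(\Gamma_k\theta_k+\sum_{a\in I^k}\max(d_a-\theta_k,0)f_a\Big).$$

Some $\mathbf x\in X$ satisfies $\mathbf x\le\mathbf f$, and this expression is at least $\mathbf c\cdot\mathbf x+\beta(\mathbf x)$. Conversely, each $\mathbf x\in X$ is a connection. Let $r_k$ be the position of its $\Gamma_k$-th arc in block $k$, or $n_k+1$ if it has fewer arcs there. Then its count lies in $J$, and (4) equals $\mathbf c\cdot\mathbf x+\beta(\mathbf x)$. This proves the claim.

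Partition $\{1,\dots,\mu\}^K$ into cubes of side $\ell_0$. Split each cube recursively into $2^K$ cubes of half its side, down to single points. An arc is *settled* in a cube $C$ if it is charged for all $\mathbf r\in C$ or for none. Let $T_C$ consist of $\rho$, the terminals, and the ends of the arcs that are not settled in $C$. A cube of side $\ell$ has at most $K(\ell-1)$ unsettled arcs, so $|T_C|=O(\ell)$. Also, $T_C\subseteq T_{C'}$ whenever $C\subseteq C'$.

A state $(C;v;\mathbf z;\mathbf j)$ stands for the connections from $v$ to $\mathbf z$ that have count $\mathbf j$ and use only arcs settled in $C$. We suppress $\mathbf j$ below. The count of a conclusion is the sum of the counts of the premises and of the arc that the rule introduces, if any. Rules whose conclusion has a count outside $J$ are omitted. Each rule listed thus has at most $\gamma^2$ versions. Rules cost zero unless stated otherwise, and in every cube we include the rules that permute $\mathbf z$.

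*Cubes of side $\ell_0$.* Here $v$ is any vertex, and the entries of $\mathbf z$ lie in $T_C$. We derive

- $(C;v;(v))$ without premises, for $v\in T_C$;
- $(C;v;\mathbf z)$ from $(C;w;\mathbf z)$, for each settled arc $(v,w)$, at a cost equal to its length;
- $(C;v;(\mathbf z',\mathbf z''))$ from $(C;v;\mathbf z')$ and $(C;v;\mathbf z'')$.

There are $O(\gamma^2m\ell_0^\tau)=O(\gamma^2\ell_0^{\tau+2})$ rules per cube. They generate every connection in question. Indeed, a connection is either a single node with one mark, or has an unmarked root with one child, or can be split at its root into two connections with fewer marks.

*A smaller cube $C$, of side $\ell$, with parent $C'$.* Here $v$, $w$ and the entries of $\mathbf z$ all lie in $T_{C'}$. We derive

- $(C;v;\mathbf z)$ from $(C';v;\mathbf z)$;
- $(C;v;(w))$ without premises, for each arc $(v,w)$ settled in $C$ but not in $C'$, at a cost equal to its length;
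- $(C;v;(\mathbf z',\mathbf z''))$ from $(C;v;(\mathbf z',w))$ and $(C;w;\mathbf z'')$, where $\mathbf z'$ may be empty.

A rule involves at most $\tau+2$ vertices, so there are $O(\gamma^2\ell^{\tau+2})$ rules per cube.

To see that these rules generate every connection, use induction on the number of its arcs that are settled in $C$ but not in $C'$. If there are none, the first rule applies. Otherwise, remove one such arc from the tree, and let $(v',w')$ be its image. The lower part is a connection from $w'$ to a non-empty subtuple $\mathbf z''$ of $\mathbf z$. After marking the tail of the removed arc, the upper part is a connection from $v$ to $(\mathbf z',v')$, where $\mathbf z'$ is the rest of $\mathbf z$. It has at most $\tau$ marks, and $v',w'\in T_{C'}$. Both parts are generated by induction. The second rule, two uses of the third rule and a permutation reassemble them.

Conversely, every derivation describes a connection whose length is the cost of the derivation. In a one-point cube all arcs are settled. We may therefore derive the goal from each state $(\{\mathbf r\};\rho;(t_1,\dots,t_\tau);\mathbf j)$ at cost $\sum_k(\Gamma_k-j_k)d^k_{r_k}$. By the claim, a cheapest derivation costs $ROPT(\mathbf c)$. There are $(\mu/\ell)^K$ cubes of side $\ell$, which gives (3).

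For the bound $O(m^{K+1})$, treat each of the nominal problems in (1) separately. Use the first list of rules without counts, with terminals as the entries of $\mathbf z$, and with lengths $c_a+\max(d_a-\theta_k,0)$ for $a\in I^k$. The rule for the goal adds $\sum_k\Gamma_k\theta_k$. This takes $O(m)$ rules per nominal problem. ∎

We now turn to lower bounds. A *rectangle* of a non-negative matrix is a product of a set of rows and a set of columns on which all entries are positive. The *covering number* of the matrix is the least number of rectangles that cover its positive entries. The next lemma adapts the argument of [Yannakakis(1991)] to definition (2).

**Lemma 3** *Let $\chi$ range over a finite set, and let $\mathbf c^\chi\ge0$ and $\kappa_\chi\in\mathbb R$ be such that*

$$S(\chi,\mathbf x)=\mathbf c^\chi\cdot\mathbf x+\beta(\mathbf x)-\kappa_\chi\ge0\qquad\text{for all }\mathbf x\in X.$$

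*If the instance has a formulation of size $s$, then the covering number of $S$ is at most $s+1$.*

*Proof.* Fix $\mathbf x\in X$. Let $\mathbf c^*$ equal $1$ on the arcs of $\mathbf x$ and a large number on all other arcs. No other member of $X$ is contained in $\mathbf x$, so $\mathbf x$ is optimal in (RP) for every $\mathbf c$ near $\mathbf c^*$. Let $\mathbf z_{\mathbf x}$ be optimal in (2) for $\mathbf c^*$. The affine function

$$\mathbf c\mapsto\mathbf c\cdot(\pi(\mathbf z_{\mathbf x})-\mathbf x)+\pi_0(\mathbf z_{\mathbf x})-\beta(\mathbf x)$$

is non-negative near $\mathbf c^*$ and zero at $\mathbf c^*$, so it vanishes identically.

By linear programming duality, on $Z$ the function $\mathbf c^\chi\cdot\pi(\mathbf z)+\pi_0(\mathbf z)-ROPT(\mathbf c^\chi)$ is a non-negative combination of the slacks of the $s$ inequalities. Evaluate this identity at $\mathbf z_{\mathbf x}$ and add the constant $ROPT(\mathbf c^\chi)-\kappa_\chi\ge0$. This writes $S$ as a sum of $s+1$ non-negative matrices of rank at most one. Their supports form a covering. ∎

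Let $H$ be an undirected graph without isolated nodes. A *bramble* [Seymour and Thomas(1993)] is a family $\mathcal B$ of non-empty connected node sets, any two of which intersect or are joined by an edge. A *labeling* $\mathbf v$ assigns to each node $\sigma$ of $H$ an element $v_\sigma$ of a finite set $F$. We call a set $W$ of labelings *$\mathcal B$-separated* if any two distinct members of $W$ differ at every node of some $B\in\mathcal B$.

The matrix in the next lemma is modelled on the unique-disjointness matrix used by [Fiorini et al.(2015)] and [Kaibel and Weltge(2015)]. Members of the bramble take the place of single elements.

**Lemma 4** *Given $H$, a bramble $\mathcal B$ and $F$, there is a finite family of functions $G_\chi$ on labelings with the following properties.*

1. *Each $G_\chi$ is non-negative, and is a sum of terms that each depend only on the labels at the ends of one edge.*
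2. *For every $\mathcal B$-separated set $W$, the matrix $(G_\chi(\mathbf v))_{\chi,\,\mathbf v\in W}$ has covering number at least $|W|/C_0$, where $C_0$ depends only on $H$ and $\mathcal B$.*

*Proof.* Let $H$ have $\nu$ nodes. The index $\chi$ ranges over all ways of giving each pair (node, label) a colour from $\mathcal B\cup\{0\}$. A labeling $\mathbf v$ then gives node $\sigma$ the colour $\chi(\sigma,v_\sigma)$. Choose a node $\sigma_B$ in each $B\in\mathcal B$, and define

$$G_\chi(\mathbf v)=1+\sum_{B\in\mathcal B}\big(e_B-[\sigma_B\text{ has colour }B]\big)+e^*.$$

Here $e_B$ counts the edges inside $B$ with exactly one end of colour $B$. The term $e^*$ counts the edges of $H$ whose ends have two different non-zero colours. As $H$ has no isolated node, $G_\chi$ is a sum of edge terms.

Call $B$ *full* if all its nodes have colour $B$. The summand of a full set is $-1$. The summand of any other $B$ is non-negative, because $B$ is connected. Two distinct full sets are disjoint, so an edge joins them, and this edge is counted in $e^*$. If there are $f$ full sets, then

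$$G_\chi(\mathbf v)\ge1-f+\binom f2=\frac{(f-1)(f-2)}2\ge0.$$

This proves property 1. We also note two values. If all nodes have colour $0$, we call $\mathbf v$ *blank*, and then $G_\chi(\mathbf v)=1$. If one set $B$ is full and all other nodes have colour $0$, then $G_\chi(\mathbf v)=0$.

Choose $\chi$ uniformly at random, and put $\eta=(|\mathcal B|+1)^{-\nu}$. Give the entry $(\chi,\mathbf v)$ a weight equal to the probability of $\chi$ if $\mathbf v$ is blank, and weight zero otherwise. The total weight is $\eta|W|$, and it all lies on positive entries. We now bound the weight of a rectangle with column set $T\subseteq W$.

Identify $\mathbf v$ with the $\nu$-element set $\{(\sigma,v_\sigma)\}$. A *sunflower* is a family of sets whose pairwise intersections all coincide. For $\mathbf v\in T$, let $h(\mathbf v)$ be the largest size of a sunflower in $T$ that contains $\mathbf v$. By [Erdős and Rado(1960)], any family of more than $\nu!\,h^\nu$ sets of size $\nu$ contains a sunflower with $h+1$ members. Hence at most $\nu!\,h^\nu$ members of $T$ have $h(\mathbf v)=h$.

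Fix $\mathbf v\in T$ and a largest sunflower containing it, and condition on $\mathbf v$ being blank. For the other members $\mathbf v'$ of the sunflower, the sets $\mathbf v'\setminus\mathbf v$ are pairwise disjoint. Their colours are still independent and uniform. Since $W$ is $\mathcal B$-separated, the nodes occurring in $\mathbf v'\setminus\mathbf v$ include some $B\in\mathcal B$. With probability at least $\eta$, the elements of $\mathbf v'\setminus\mathbf v$ have colour $B$ at the nodes of $B$ and colour $0$ elsewhere. In that case $G_\chi(\mathbf v')=0$, so $\chi$ is not a row of the rectangle.

The weight of the rectangle is therefore at most

$$\eta\sum_{\mathbf v\in T}(1-\eta)^{h(\mathbf v)-1}\le\eta\,C_0,\qquad\text{where }C_0=\nu!\sum_{h\ge1}h^\nu(1-\eta)^{h-1}<\infty.$$

It follows that a covering needs at least $|W|/C_0$ rectangles. ∎

The graphs $H$ that we need have many cycles, whereas a solution of (RP) is a tree. We close the cycles by letting each budget force distant parts of the tree to agree. Budgets are also used to enforce consistent choices in the reductions of [Goerigk and Lendl(2021)]. Here it is essential that agreement on only the leading bits of a word can be tested with fewer arcs.

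Let $N=2^b$. A *frame* is an undirected tree, whose edges we call *stages*, with the following data.

- Each node has a finite set of labels, and each leaf has exactly one label.
- Each stage has a set of *links*. A link joins a label of one end of the stage to a label of the other end. Parallel links are allowed.
- Some stages are *probes*. A probe belongs to one block $k$ and has a *depth* $j\le2b$. Each of its links carries a string of $j$ bits. Every block has a probe of depth $2b$.

A *selection* picks one link per stage so that stages meeting at a node use the same label there. It is *synchronized* if there are words $w_1,\dots,w_K\in\{0,1\}^{2b}$ such that every link picked in a probe of block $k$ carries a prefix of $w_k$.

The frame *realizes* $(H,W)$ if each synchronized selection can be assigned a labeling of $H$ so that two conditions hold. First, every member of $W$ occurs. Second, for each edge of $H$ there is a stage whose selected link determines the labels at both ends of that edge.

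**Lemma 5** *Suppose that a frame with $m_0$ links and at most $\tau+1$ leaves realizes $(H,W)$, where $W$ is $\mathcal B$-separated. Then, for any positive integers $\Gamma_1,\dots,\Gamma_K$, there is an acyclic instance with these levels, $\tau$ terminals and at most $m_0+\sum_k\Gamma_k+\tau$ arcs, all of whose formulations have size at least $|W|/C_0-1$.*

*Proof.* Prolong the frame at one leaf by a path of one-link stages, with $\Gamma_k-1$ stages for each block $k$. The links of these stages belong to their respective blocks and have deviation $N^2$. The end of the path is the root, and the other leaves are terminals. If more terminals are needed, attach them to the root by one-link stages.

The vertices of the digraph are the pairs (node, label). Its arcs are the links, directed away from the root. A link in a probe of block $k$ belongs to $I^k$. Its deviation is the integer whose $2b$ binary digits are its string followed by zeros, so it is less than $N^2$. All remaining arcs have deviation zero and belong to $I^1$.

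Let $E$ be the number of stages. Every $\mathbf x\in X$ uses at least one arc of each stage, because the stage separates the root from a terminal. The members of $X$ with exactly $E$ arcs are precisely the selections.

For a selection $\mathbf x$ and a probe $e$, let $\delta_e(\mathbf x)$ be the deviation of the link picked in $e$. Fix one probe of depth $2b$ in block $k$, and let $\theta_k(\mathbf x)$ be the deviation picked there. For a probe $e$ of block $k$ and depth $j$, let $\theta_{k,e}(\mathbf x)$ be $\theta_k(\mathbf x)$ rounded down to a multiple of $2^{2b-j}$. Each of these quantities depends on the link picked in a single stage. It can thus be written as a linear function of $\mathbf x$, which we use on all of $X$. Define

$$P(\mathbf x)=\sum_k\Big[\beta_k(\mathbf x)-(\Gamma_k-1)N^2-\theta_k(\mathbf x)+\varepsilon\sum_{e\text{ probe of block }k}\big(\theta_{k,e}(\mathbf x)-\delta_e(\mathbf x)\big)\Big].$$

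On a selection, $\beta_k-(\Gamma_k-1)N^2$ is the largest $\delta_e$ over the probes of block $k$. If this maximum exceeds $\theta_k$, it does so by at least $1$, and the $k$-th bracket is positive for small $\varepsilon>0$. Otherwise the maximum equals $\theta_k$. Then each $\delta_e$ is a multiple of $2^{2b-j}$ not exceeding $\theta_k$, so $\delta_e\le\theta_{k,e}$. Equality holds exactly when the string picked in $e$ is a prefix of the binary word $\theta_k$. Hence $P$ is zero on synchronized selections and positive on all other selections.

By property 1 of Lemma 4 and the definition of realization, there is an affine function $g_\chi(\mathbf x)$ that equals $G_\chi$ of the assigned labeling on every synchronized selection. Put

$$S(\chi,\mathbf x)=M\Big(\sum_ax_a-E\Big)+P(\mathbf x)+\varepsilon' g_\chi(\mathbf x).$$

Choose $\varepsilon'>0$ so small that $S\ge0$ on all selections. Then choose $M$ so large that $S\ge0$ on all of $X$ and every $x_a$ has a non-negative coefficient in the affine function $S-\beta$. Now $S$ has the form required in Lemma 3.

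For each $\mathbf v\in W$, keep one synchronized selection with labeling $\mathbf v$. These columns form the submatrix $(\varepsilon'G_\chi(\mathbf v))$. A covering of $S$ restricts to a covering of this submatrix, so Lemmas 3 and 4 give the bound. ∎

## 3. General Result

We now construct the frames and combine the two sides. Given levels $\Gamma_1,\dots,\Gamma_K$, let $s(m)$ be the least number such that every instance with these levels, $\tau$ terminals and at most $m$ arcs has a formulation of size at most $s(m)$.

**Theorem 1** *Fix $K\ge1$ and $\tau\ge1$. For all sufficiently large $m$ and all positive integer levels with $\sum_k\Gamma_k\le m/2$, the following hold, where $\gamma=\prod_k\Gamma_k$.*

*(a) If $K\le\tau$, then $s(m)=\Omega((m/\log m)^{K+1})$ and $s(m)=O(m^{K+1})$. If $2K\le\tau+1$, then $s(m)=\Theta(m^{K+1})$.*

*(b) If $K=\tau+1$, then $s(m)=\Omega(m^{K+1/2})$ and $s(m)=O(\gamma^2m^{K+1/2})$.*

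*(c) If $K\ge\tau+2$, then $s(m)=\Omega(m^K)$ and $s(m)=O(\gamma^2m^K\log m)$. The logarithm can be dropped if $K\ge\tau+3$.*

*The lower bounds hold for acyclic digraphs. In each case, $ROPT(\mathbf c)$ can be computed in a number of operations that exceeds the stated upper bound by a factor $O(\log m)$.*

*Proof.* The sum in (3) is $O(\sqrt m)$ for $K=\tau+1$, $O(\log m)$ for $K=\tau+2$, and $O(1)$ for $K\ge\tau+3$. Lemmas 1 and 2 therefore give all the upper bounds and running times.

For the lower bounds, let $F$ be the field with $N=2^b$ elements. We identify it with $\{0,1\}^b$ so that addition is bitwise. Write each word as $w_k=(p_k,q_k)$, where $p_k\in F$ consists of the first $b$ bits and $q_k\in F$ of the last $b$ bits.

*Anchors.* Let $f$ be an $F$-valued function of the words. An *anchor* for $f$ is a path of stages from a node with label set $F$ to a node with one label. We require that, for any words and any label $z$ of the first node, the path has a selection that starts at $z$ and carries prefixes of these words if and only if $z=f(w_1,\dots,w_K)$.

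An anchor for $p_k$ is a single probe of block $k$ and depth $2b$. It has one link for each string $(p,q)$, attached to the label $p$. Attaching this link to the label $q$ instead gives an anchor for $q_k$. Both anchors have $N^2$ links.

We also need an anchor for $q_1+\dots+q_K$. It consists of $b$ rounds, and in round $j$ the labels are the bit strings $(z_j,\dots,z_b)$. For $k=1,\dots,K$ in turn, the round contains a probe of block $k$ and depth $b+j$. This probe has one link for each label and each string of $b+j$ bits. The link carries that string and leads to the label obtained by adding the last bit of the string to $z_j$. The round ends with a stage whose links join $(0,z_{j+1},\dots,z_b)$ to $(z_{j+1},\dots,z_b)$.

Round $j$ can be completed exactly when the initial bit $z_j$ is the sum of the $j$-th bits of $q_1,\dots,q_K$, so this path is an anchor. Each of its probes has $2^{b-j+1}\cdot2^{b+j}=2N^2$ links, because the labels shrink at the rate at which the strings grow. The whole anchor has $O(N^2\log N)$ links.

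*Chains.* A *complete stage* joins two nodes with label set $F$ by all $N^2$ possible links. Take a list of functions that have anchors. For each pair of entries in the list, join the first nodes of new copies of their two anchors by a complete stage. This gives a path whose ends have one label each. Glue all these paths end to end, and call the result the *chain* of the list. In a synchronized selection, the values of any two entries are determined by the link picked in their complete stage.

*The bound $\Omega(m^K)$.* Use the chain of $p_1,q_1,\dots,p_K,q_K$ as the frame. It has two leaves and $O(N^2)$ links. It realizes the complete graph on $2K$ nodes with the set $W$ of all $N^{2K}$ labelings. The singletons form a bramble that separates $W$. Take $N$ to be the largest power of two for which the instance of Lemma 5 has at most $m$ arcs. Then $N^2=\Omega(m)$, and the lower bound in (c) follows.

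*The remaining bounds.* Choose a number $\lambda$, functions $y_1,\dots,y_\lambda$ of $\mathbf q=(q_1,\dots,q_K)$, and a set $Q\subseteq F^K$ as follows.

| Case | $\lambda$ | $(y_1,\dots,y_\lambda)$ | $Q$ |
|---|---|---|---|
| $K\le\tau$ | $K+1$ | $(q_1,\dots,q_K,\ q_1+\dots+q_K)$ | $F^K$ |
| $2K\le\tau+1$ | $2K$ | $(q_1,q_1,\dots,q_K,q_K)$ | $F^K$ |
| $K=\tau+1$ | $K$ | $(q_1,\dots,q_K)$ | $\{\mathbf q: q_1+\dots+q_K=0\}$ |

In each row, $2\le\lambda\le\tau+1$ and every $y_i$ has an anchor. Moreover, distinct members of $Q$ give vectors $\mathbf y$ that differ in at least two coordinates.

Fix distinct elements $\xi_1,\dots,\xi_\lambda\in F$, and let $U$ be the Reed–Solomon code

$$U=\{(\alpha+\xi_1\alpha',\dots,\alpha+\xi_\lambda\alpha')\mid\alpha,\alpha'\in F\}.$$

It has $N^2$ members, and any two of them differ in at least $\lambda-1$ coordinates.

The graph $H$ has nodes named $u_1,\dots,u_\lambda$, $y_1,\dots,y_\lambda$ and $p_1,\dots,p_K$. All pairs of nodes are adjacent, except the pairs $u_iy_j$ with $i\ne j$. Let $\mathcal B$ consist of

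- all sets of $\lambda-1$ of the nodes $u_i$;
- all sets of two of the nodes $y_i$;
- the singletons $\{p_k\}$.

Each of these sets is a clique. A set of the first kind and a set of the second kind share an index $i$, since $(\lambda-1)+2>\lambda$, so the edge $u_iy_i$ joins them. Any other two members clearly intersect or are adjacent. Thus $\mathcal B$ is a bramble. By the distance properties of $U$ and $Q$, the set

$$W=\{(\mathbf u,\mathbf y(\mathbf q),\mathbf p)\mid\mathbf u\in U,\ \mathbf q\in Q,\ \mathbf p\in F^K\}$$

is $\mathcal B$-separated. It has $N^{K+2}|Q|$ members.

The frame has a central node with label set $U$, from which $\lambda$ legs start. Leg $i$ consists of the following parts, in this order.

1. A stage that joins each $\mathbf u\in U$ to the label $u_i\in F$.
2. For each $k$, a probe of block $k$ and depth $b$ that preserves the label. For each $(u,p)\in F^2$, it has a link from $u$ to $u$ carrying the string $p$.
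3. A complete stage.
4. An anchor for $y_i$.

Finally, glue the chain of $y_1,\dots,y_\lambda,p_1,\dots,p_K$ to the end of one leg. The resulting frame has $\lambda$ leaves.

A synchronized selection has a central label $\mathbf u$ and words $(p_k,q_k)$, and every such combination occurs. Assign to it the labeling $(\mathbf u,\mathbf y(\mathbf q),\mathbf p)$. Part 1 of any leg determines all pairs $(u_i,u_j)$. In leg $i$, the probes of part 2 determine the pairs $(u_i,p_k)$, and part 3 determines $(u_i,y_i)$. The chain accounts for all remaining edges of $H$. Hence the frame realizes $(H,W)$.

Again take $N$ as large as the bound of $m$ arcs allows. The graph $H$ and the bramble $\mathcal B$ do not depend on $N$, so Lemma 5 gives $s(m)=\Omega(N^{K+2}|Q|)$. In the first row of the table, the frame has $O(N^2\log N)$ links. Thus $N^2=\Omega(m/\log m)$, and

$$s(m)=\Omega(N^{2K+2})=\Omega\big((m/\log m)^{K+1}\big).$$

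In the other two rows the frame has $O(N^2)$ links, so $N^2=\Omega(m)$. The second row gives $\Omega(N^{2K+2})=\Omega(m^{K+1})$. The third gives $\Omega(N^{2K+1})=\Omega(m^{K+1/2})$. This proves (a) and (b). ∎

Taking $\tau=2K-1$ gives, for every fixed $K$, a binary problem with a nominal formulation of size $O(m)$ whose robust counterpart needs size $\Omega(m^{K+1})$. As a general way of building linear programs, the product (1) is therefore optimal in order of growth. Parts (b) and (c) show that, for fixed levels, it stops being optimal for Steiner trees as soon as the budgets outnumber the terminals.

The lower bounds concern exact linear programs, and hence also the dynamic programs of Lemma 1. They do not bound the running time of arbitrary algorithms, and we have not treated uncertain knapsack constraints. We leave open the logarithmic gaps in Theorem 1, and whether the savings in (b) and (c) persist for all levels of conservatism.
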